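\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{Algorithm}{Algorithm}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Matching Function Equilibria with Partial Assignment:\\ A Short Proof of Existence and Uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Choo, Galichon and Weber state that a matching function model with partial assignment and finitely many types has exactly one equilibrium under their continuity, differentiability, substitution and boundary conditions. We give a short, self-contained proof, with continuity understood to include zero masses of singles. One extremal construction produces an equilibrium, and one accounting identity shows that there is no other. No iteration, fixed-point theorem or injectivity theorem is used. We also show that continuity at zero masses cannot simply be dropped, and we find the exact condition that replaces it. Finally, we show by example that the algorithm behind the original existence proof can fail to converge when matches depend on singles of other types. The classical Jacobi iteration, suitably started, converges under the assumptions of the theorem.
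\end{abstract}

\section{Introduction}

Many empirical models of the marriage market, such as that of Choo and Siow \cite{CS}, reduce to a rule that gives the mass of couples of each type in terms of the masses of singles. The masses of singles must then adjust so that everybody in the population is counted once. Such a model makes a prediction only if these accounting equations have exactly one solution. Chen, Choo, Galichon and Weber \cite{CCGW} (CCGW hereafter) state as their theorem 1 that they do, for a class of matching functions that need not be homogeneous and may depend on the singles of every type. Their existence argument is an iteration that mixes the two preceding iterates. For uniqueness they change signs, add an artificial outside good and apply the inversion theorem of Berry, Gandhi and Haile \cite{BGH}.

Our main contribution is a direct proof of this theorem, under the assumptions of CCGW. Consider all masses of singles that count no type of man in excess and leave no type of woman short. Among them, take the supremum for each type of man and the infimum for each type of woman. The resulting point is an equilibrium, since any slack would let us push it further. Any other equilibrium would have weakly fewer single men and weakly more single women of every type. But each couple contains one man and one woman, so the total mass of single men minus that of single women is the same in all equilibria. The two points therefore coincide. Apart from one use of the mean value theorem, to read a sign condition on derivatives as monotonicity, the proof needs only continuity and the least upper bound property.

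Two further results complement the proof. The first concerns the domain of the matching function, which CCGW leave implicit. We take it to include zero masses, as their algorithm and their uniqueness proof do. If the assumptions are imposed at positive masses only, existence can fail, and we give a necessary and sufficient condition for it to hold for all populations. The second concerns computation. We exhibit a smooth model that meets all the assumptions and in which the iteration of CCGW does not approach the equilibrium. Our proof thus also repairs their existence argument. A simpler, classical iteration converges whenever the assumptions hold.

Our paper relates to earlier proofs for particular classes of models. Decker, Lieb, McCann and Stephens \cite{DLMS} treat the Choo--Siow model by minimizing a strictly convex potential, which a general matching function does not supply. Galichon, Kominers and Weber \cite{GKW} combine iterative fitting with \cite{BGH} when matches depend only on singles of the partners' own types. Mourifi\'e \cite{Mou} uses Brouwer's theorem and the univalence results of Gale and Nikaido \cite{GN}.\footnote{Our description of \cite{Mou} follows CCGW, and that of \cite{GJ} below is from memory. No proof in this paper depends on a cited result.}

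The two ideas that we use are old. Taking the envelope of all subsolutions is Perron's method. Its closest finite-dimensional form is Tamir's least element theorem for Z-functions \cite{Tam}. Kuga \cite{Kug} had earlier proved the existence of competitive equilibrium under weak gross substitutes without a fixed-point theorem. Monotone iterations for such systems are studied by Rheinboldt \cite{Rhe} and applied to matching by Galichon and Jacquet \cite{GJ}. Comparing with an extremal solution and then counting both sides is the familiar way to show that the same agents are single in all stable matchings; see \cite{MW,HM}. Galichon, Samuelson and Vernet \cite[theorem 2]{GSV} give a short lattice proof of injectivity under substitutes, which would also yield the uniqueness half. What we add is the observation that a single extremal point settles both halves of the CCGW theorem. One then needs no convergence argument, no general theory of substitutes and no lattice comparison of two arbitrary solutions. We know of no proof that is shorter or has fewer prerequisites.

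\medskip\noindent
\textbf{Organization of the paper.} Section \ref{sec:model} sets out the model and the results on existence and uniqueness. Section \ref{sec:comp} deals with computation, and section \ref{sec:con} concludes. The proofs are in the Appendix. The proof of the main theorem, in Appendix \ref{app:main}, is independent of the other two.

\section{Matching Function Equilibrium Models with Partial Assignment}\label{sec:model}

Men and women have types in finite nonempty sets $\X$ and $\Y$. There is a mass $n_x>0$ of men of type $x$ and a mass $m_y>0$ of women of type $y$. We write $a=(a_x)_{x\in\X}$ and $b=(b_y)_{y\in\Y}$ for the masses of singles, which CCGW also denote by $\mu_{x0}$ and $\mu_{0y}$. Inequalities between vectors are coordinatewise, $a_{-x}$ is $a$ without its $x$th entry, and $\one$ is a vector of ones.

\subsection{Definition}

A matching function is a family of maps $M_{xy}:\mathbb{R}_+^{\X}\times\mathbb{R}_+^{\Y}\to\mathbb{R}$, where $\mathbb{R}_+=[0,\infty)$. The masses of men of type $x$ and of women of type $y$ that it accounts for at $(a,b)$ are
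\[
F_x(a,b)=a_x+\sum_{y\in\Y}M_{xy}(a,b),\qquad
G_y(a,b)=b_y+\sum_{x\in\X}M_{xy}(a,b).
\]

\begin{defn}
An equilibrium with partial assignment consists of masses of singles $(a,b)\ge0$ such that
\begin{equation}\label{eq:system}
F_x(a,b)=n_x\quad\text{for all }x\in\X,\qquad G_y(a,b)=m_y\quad\text{for all }y\in\Y,
\end{equation}
together with the masses of couples $\mu_{xy}=M_{xy}(a,b)$.
\end{defn}

\subsection{Examples}

\noindent\textbf{a) Transferable utility.} The model of \cite{CS} has $M_{xy}=e^{\Phi_{xy}/2}\sqrt{a_xb_y}$, where $\Phi_{xy}$ is the joint surplus.

\medskip\noindent\textbf{b) Non transferable utility.} The logit model without transfers in \cite{GKW} has $M_{xy}=\min\{a_xe^{\alpha_{xy}},\,b_ye^{\gamma_{xy}}\}$, where $\alpha_{xy}$ and $\gamma_{xy}$ are the partners' payoffs.

\medskip\noindent\textbf{c) Congestion across types.} Let $\X=\Y=\{1,2\}$ and
\begin{equation}\label{eq:example}
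M_{xy}(a,b)=\frac{27}{8}\cdot\frac{a_x^2}{1+a_1^2+a_2^2}\cdot\frac{b_y^2}{1+b_1^2+b_2^2}.
\end{equation}
Here singles of one type reduce the matches of the other type on the same side. We return to this example in section \ref{sec:comp}.

\subsection{Existence and Uniqueness}

The following is assumption 1 of CCGW. We impose the conditions on derivatives only at positive masses, as example a) requires.

\begin{assumption}\label{ass}
For all $x\in\X$ and $y\in\Y$:

$(i)$ $M_{xy}$ is continuous.

$(ii)$ $M_{xy}$ is differentiable wherever all masses are positive.

$(iii)$ $M_{xy}$ is weakly increasing in $a_x$ and $b_y$, and weakly decreasing in its other arguments.

$(iv)$ Wherever all masses are positive,
\[
\Big|\frac{\partial M_{xy}}{\partial a_x}\Big|\ge\Big|\sum_{x'\ne x}\frac{\partial M_{x'y}}{\partial a_x}\Big|
\quad\text{and}\quad
\Big|\frac{\partial M_{xy}}{\partial b_y}\Big|\ge\Big|\sum_{y'\ne y}\frac{\partial M_{xy'}}{\partial b_y}\Big|.
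\]

$(v)$ $M_{xy}(a,b)\to0$ when one of $a_x$, $b_y$ tends to $0$ and all other arguments are fixed and positive.
\end{assumption}

Let $S$ be the set of masses that count no type of man in excess and leave no type of woman short:
\[
S=\{(a,b)\ge0:\ F_x(a,b)\le n_x\text{ for all }x,\ \ G_y(a,b)\ge m_y\text{ for all }y\}.
\]

\begin{theorem}\label{thm:main}
Under assumption \ref{ass}, there is exactly one equilibrium with partial assignment. Its masses of singles are positive and are given by
\begin{equation}\label{eq:star}
a_x^*=\sup_{(a,b)\in S}a_x,\qquad b_y^*=\inf_{(a,b)\in S}b_y.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

Conditions $(ii)$--$(v)$ serve only to establish two order properties of $F$ and $G$, labelled (P1) and (P2) in the proof. The proof therefore also covers example b), which has both properties but is not differentiable. Formula \eqref{eq:star} gives comparative statics as well. Raising $n$ or lowering $m$ enlarges $S$, so it weakly raises every $a_x^*$ and weakly lowers every $b_y^*$. For example a), such results are in \cite{DLMS}.

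One might instead define $M$, and impose assumption \ref{ass}, at positive masses only. Existence can then fail. Take $\X=\{1,2\}$, $\Y=\{1\}$ and $M_{x1}=b_1a_x/(a_1+a_2)$. All five conditions hold at positive masses. If $m_1=6$, the equation for women forces $b_1=3$ and a mass $3$ of couples, which is impossible if $n_1=n_2=1$. The next result identifies what is missing. Write $T=\sum_{x,y}M_{xy}$ for the total mass of couples.

\begin{theorem}\label{thm:open}
Let $M$ be defined at positive masses only, and let it satisfy assumption \ref{ass} there. Then \eqref{eq:system} has at most one positive solution. It has one for every positive $(n,m)$ if and only if
\begin{equation}\label{eq:boundary}
\lim_{\varepsilon\downarrow0}T(\varepsilon\one,b)=\lim_{\varepsilon\downarrow0}T(a,\varepsilon\one)=0
\quad\text{for all positive $a$ and $b$}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{app:open}.
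\end{proof}

\section{Computation}\label{sec:comp}

Algorithm 1 of CCGW starts from $(a^0,b^0)=(0,0)$ and $(a^1,b^1)=(n,m)$. For $k\ge2$, it defines $a_x^k$ and $b_y^k$ by
\begin{equation}\label{eq:ccgw}
\begin{aligned}
a_x^k+\textstyle\sum_y M_{xy}(a_x^k,a_{-x}^{k-2},b_y^{k-1},b_{-y}^{k-2})&=n_x,\\
b_y^k+\textstyle\sum_x M_{xy}(a_x^{k-1},a_{-x}^{k-2},b_y^k,b_{-y}^{k-2})&=m_y.
\end{aligned}
\end{equation}
Their existence proof takes the limit of the odd iterates to be a solution of \eqref{eq:system}. However, \eqref{eq:ccgw} involves both odd and even iterates, and their limits can differ. The classical Jacobi iteration (see \cite{Rhe}), started in $S$, avoids this problem.

\begin{Algorithm}\label{alg}
The Jacobi iteration is the following.

\smallskip
\begin{tabular}{r|p{4.6in}}
Step $0$ & Set $(a^0,b^0)=(0,m)$.\\
Step $t+1$ & For each $x$, solve $F_x(a_x^{t+1},a_{-x}^t,b^t)=n_x$ for $a_x^{t+1}$. For each $y$, solve $G_y(a^t,b_y^{t+1},b_{-y}^t)=m_y$ for $b_y^{t+1}$.
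\end{tabular}
\end{Algorithm}

\begin{theorem}\label{thm:comp}
$(i)$ The matching function \eqref{eq:example} satisfies assumption \ref{ass}. With $n_x=m_y=5/2$ for all $x$ and $y$, neither the odd nor the even iterates of \eqref{eq:ccgw} converge to the equilibrium.

$(ii)$ Under assumption \ref{ass}, algorithm \ref{alg} is well defined and converges to $(a^*,b^*)$. Its error can be computed at each step from
\[
\|a^t-a^*\|_1+\|b^t-b^*\|_1=\sum_x(n_x-a_x^t)-\sum_y(m_y-b_y^t).
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:comp}.
\end{proof}

Part $(i)$ relies on the dependence of matches on singles of other types. It does not affect the own-type models of \cite{GKW}, or those that CCGW estimate.

\section{Conclusion}\label{sec:con}

Under assumption \ref{ass}, the equilibrium of a matching function model with partial assignment is the extremal point of a set defined by inequalities. The substitution conditions make that point an equilibrium. It is the only one because men and women marry in equal numbers.

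\appendix
\section{Proofs}

\subsection{Proof of theorem \ref{thm:main}}\label{app:main}

\begin{proof}
Assumption \ref{ass} gives two properties.
\begin{itemize}
\item[(P1)] $F_x\ge a_x$, with equality if $a_x=0$. Likewise $G_y\ge b_y$, with equality if $b_y=0$.
\item[(P2)] $F_x$ is weakly decreasing in $a_{-x}$ and weakly increasing in $b$. Likewise $G_y$ is weakly decreasing in $b_{-y}$ and weakly increasing in $a$.
\end{itemize}
Indeed, $M_{xy}$ vanishes when $a_xb_y=0$ by $(v)$ and $(i)$, so it is nonnegative by $(iii)$. This gives (P1). The decreasing parts of (P2) follow from $(iii)$. By $(iii)$ and $(iv)$, we have $\partial F_x/\partial b_y\ge0$ and $\partial G_y/\partial a_x\ge0$ at positive masses. This gives the increasing parts there, and continuity extends them to zero masses.\footnote{Continuity in each variable separately is enough for the whole proof: pass to the boundary one coordinate at a time.}

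\medskip\noindent
\underline{Part $(i)$. Existence.} By (P1), $S$ contains $(0,m)$, and $a\le n$ on $S$. So \eqref{eq:star} defines a point $(a^*,b^*)$. For every $(a,b)\in S$, (P2) gives
\[
F_x(a_x,a^*_{-x},b^*)\le F_x(a,b)\le n_x,\qquad
G_y(a^*,b_y,b^*_{-y})\ge G_y(a,b)\ge m_y.
\]
Choose points of $S$ with $a_x\to a_x^*$ in the first inequality, and points with $b_y\to b_y^*$ in the second. By continuity, $(a^*,b^*)\in S$. In particular, $b^*$ is positive, by (P1).

Suppose that one of the inequalities defining $S$ is strict at $(a^*,b^*)$. If it is that of $x$, raise $a_x^*$ slightly. If it is that of $y$, lower $b_y^*$ slightly. The strict inequality survives by continuity, and all the others survive by (P2). The new point is in $S$, contradicting \eqref{eq:star}. Hence $(a^*,b^*)$ solves \eqref{eq:system}, and $a^*$ is positive too, by (P1).

\medskip\noindent
\underline{Part $(ii)$. Uniqueness.} Each $M_{xy}$ appears once in $\sum_xF_x$ and once in $\sum_yG_y$. So every solution $(a,b)$, including $(a^*,b^*)$, satisfies
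\begin{equation}\label{eq:count}
\sum_xa_x-\sum_yb_y=\sum_xn_x-\sum_ym_y.
\end{equation}
Thus $\sum_x(a_x^*-a_x)+\sum_y(b_y-b_y^*)=0$. Every solution lies in $S$, so each term is nonnegative by \eqref{eq:star}. Hence $(a,b)=(a^*,b^*)$.
\end{proof}

\subsection{Proof of theorem \ref{thm:open}}\label{app:open}

\begin{proof}
All masses in this proof, including those in $S$, are positive. As before, $M\ge0$ and (P2) holds. Since $T=\sum_x(F_x-a_x)=\sum_y(G_y-b_y)$, (P2) shows that $T$ is weakly increasing in all its arguments.

\medskip\noindent
\underline{Part $(i)$. Uniqueness.} An extremal point need not be available here, so we use the lattice argument of \cite{GSV}. Given solutions $(a,b)$ and $(a',b')$, let $\hat a=\max(a,a')$ and $\hat b=\min(b,b')$, coordinatewise. By (P2), $(\hat a,\hat b)\in S$. Hence
\[
\sum_x\hat a_x-\sum_y\hat b_y=\sum_xF_x(\hat a,\hat b)-\sum_yG_y(\hat a,\hat b)\le\sum_xn_x-\sum_ym_y.
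\]
Both solutions satisfy \eqref{eq:count}, so both equal $(\hat a,\hat b)$.

\medskip\noindent
\underline{Part $(ii)$. Sufficiency.} Assume \eqref{eq:boundary}. Since $F_x(\varepsilon\one,m)\le\varepsilon+T(\varepsilon\one,m)$, the set $S$ contains $(\varepsilon\one,m)$ for small $\varepsilon$. Also $a\le n$ on $S$. For $(a,b)\in S$ and $y\in\Y$, put $\tilde b=\min(b,b_y\one)$. By (P2) and the monotonicity of $T$,
\[
m_y\le G_y(a,b)\le G_y(a,\tilde b)\le b_y+T(a,\tilde b)\le b_y+T(n,b_y\one).
\]
The right side tends to $0$ with $b_y$, so $b_y$ is bounded away from $0$ on $S$. Thus \eqref{eq:star} defines a positive point. The two uses of continuity and (P2) in part $(i)$ of Appendix \ref{app:main} now apply unchanged and show that it solves \eqref{eq:system}.

\medskip\noindent
\underline{Part $(iii)$. Necessity.} Suppose that $T(\varepsilon\one,\bar b)$ does not tend to $0$ for some $\bar b$; the other case is symmetric. By monotonicity, there is $c>0$ such that $T(a,b)\ge c$ for all $a$ and all $b\ge\bar b$. Choose $n$ with $\sum_xn_x<c$, and let $m=\bar b+c\one$. A solution would have $T(a,b)\le\sum_xn_x<c$. Then $b_y\ge m_y-T(a,b)\ge\bar b_y$ for every $y$, so $T(a,b)\ge c$, a contradiction.
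\end{proof}

\subsection{Proof of theorem \ref{thm:comp}}\label{app:comp}

\begin{proof}
\underline{Part $(i)$.} Let $g(s,w)=s^2/(1+s^2+w^2)$, so that $M_{xy}=\frac{27}{8}\,g(a_x,a_{-x})\,g(b_y,b_{-y})$. On $\mathbb{R}_+^2$, the function $g$ is smooth, weakly increasing in $s$, weakly decreasing in $w$, and zero when $s=0$. Moreover, $g(s,w)+g(w,s)=1-1/(1+s^2+w^2)$ is increasing in $s$, which gives condition $(iv)$. So assumption \ref{ass} holds. Put
\[
H(s,v,w)=s+\tfrac{27}{4}\,g(s,w)\,g(v,w).
\]
This function is strictly increasing in $s$, weakly increasing in $v$ and weakly decreasing in $w$. Direct calculation gives
\[
H(1,2,1)=H(2,1,2)=\tfrac52,\qquad H(1,1,1)=\tfrac74,\qquad H(2,2,2)=\tfrac{10}{3}.
\]
Hence $H(s^*,s^*,s^*)=5/2$ for some $s^*\in(1,2)$. By theorem \ref{thm:main}, all four equilibrium masses of singles equal $s^*$.

By symmetry, all four coordinates of the $k$th iterate of \eqref{eq:ccgw} have a common value $s_k$. We have $s_0=0$, $s_1=5/2$ and $H(s_k,s_{k-1},s_{k-2})=5/2$. If $s_{k-2}\le1$ and $s_{k-1}\ge2$, then $H(1,s_{k-1},s_{k-2})\ge H(1,2,1)=5/2$, so $s_k\le1$. If $s_{k-2}\ge2$ and $s_{k-1}\le1$, then $H(2,s_{k-1},s_{k-2})\le H(2,1,2)=5/2$, so $s_k\ge2$. By induction, every even iterate is at most $1$ and every odd iterate is at least $2$. Neither sequence tends to $s^*$.

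\medskip\noindent
\underline{Part $(ii)$.} As a function of $a_x$ alone, $F_x$ is continuous and increases strictly from $0$ to $\infty$, by assumption \ref{ass} and (P1). The same holds for $G_y$ as a function of $b_y$. So each step is well defined.

The starting point is in $S$. If $(a^t,b^t)\in S$, then $a^{t+1}\ge a^t$ and $b^{t+1}\le b^t$. By (P2),
\[
F_x(a^{t+1},b^{t+1})\le F_x(a_x^{t+1},a_{-x}^t,b^t)=n_x,
\]
and similarly $G_y(a^{t+1},b^{t+1})\ge m_y$. The iterates therefore stay in $S$ and are monotone, with $a^t\le a^*$ and $b^t\ge b^*$. They converge, and by continuity their limit solves \eqref{eq:system}. It is $(a^*,b^*)$ by theorem \ref{thm:main}. Finally, the error equals $\sum_x(a_x^*-a_x^t)+\sum_y(b_y^t-b_y^*)$, and \eqref{eq:count} turns this into the stated formula.
\end{proof}

\end{document}
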